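# Inexact Barzilai-Borwein Method with a Fixed Inner Accuracy for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Uzawa iteration with a stepsize of Barzilai-Borwein type can be run with a fixed inner accuracy, however ill-conditioned the Schur complement is. The stepsize is the short Barzilai-Borwein quotient, fitted to the past secant pairs with weights that fade by a factor $\delta$. Consider a solvable symmetric saddle point problem with a positive definite leading block, and suppose that each warm-started inner solve reduces the energy norm of its error by the factor $\delta\le 1/6$. We prove R-linear convergence without line search, damping, safeguards or eigenvalue estimates. After a computable first stepsize, the iteration bound is linear in the condition number and free of the dimension. We also treat one preconditioner application per iteration for strongly monotone Lipschitz leading blocks, which may be nonlinear or nonsymmetric. There every known contraction factor $\delta<1$ is allowed, with an explicit damping when $\delta>1/6$. Finally, both the memory and the short quotient are needed: if either is given up, then for every $\delta>0$ some problem and some admissible inner errors produce unbounded iterates.

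**Keywords.** Saddle point problem, inexact Uzawa algorithm, Barzilai-Borwein method, preconditioning, R-linear convergence.

## 1. Introduction

Let $A\in\Re^{n\times n}$ be symmetric positive definite, let $C\in\Re^{m\times m}$ be symmetric positive semidefinite, and assume that the saddle point problem

$$\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ h\end{pmatrix}\tag{1.1}$$

has a solution. Applications and methods are surveyed in [4]. Substituting $u(p)=A^{-1}(f-B^Tp)$ in the second row leaves a system for $p$ with the matrix $S=BA^{-1}B^T+C$. We assume $S\neq0$, write $\lambda_{\min}$ and $\lambda_{\max}$ for its smallest positive and its largest eigenvalue, and put $\kappa=\lambda_{\max}/\lambda_{\min}$.

The inexact Uzawa algorithm [1, 8] computes an approximation $u_{k+1}$ of $u(p_k)$ and sets

$$\tilde g_k=Cp_k-Bu_{k+1}+h,\qquad p_{k+1}=p_k-\alpha_k\tilde g_k.\tag{1.2}$$

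The simplest way to obtain $u_{k+1}$ is to start from $u_k$ and make a fixed number of multigrid cycles or preconditioned conjugate gradient steps. Following Bramble, Pasciak and Vassilev [5], we describe such an inner solver by

$$\|u_{k+1}-u(p_k)\|_A\le\delta\,\|u_k-u(p_k)\|_A,\qquad k\ge0.\tag{1.3}$$

Here $\|v\|_A^2=v^TAv$, and $\|\cdot\|$ will denote the two-norm. For a constant stepsize scaled to $\lambda_{\max}$, the condition $\delta<1/3$ gives convergence for every $\kappa$; see [6, 11]. Hu and Zou [10, 11] avoid the scaling by relaxation parameters of steepest descent type, which cost a further approximate solve with $A$ at each iteration.

The stepsizes of Barzilai and Borwein (BB) [3] need neither eigenvalues nor further solves. With $s_k=p_{k+1}-p_k$ and $\tilde y_k=\tilde g_{k+1}-\tilde g_k$, the long and the short stepsize are

$$\alpha_{k+1}=\frac{s_k^Ts_k}{s_k^T\tilde y_k}\qquad\text{and}\qquad\alpha_{k+1}=\frac{s_k^T\tilde y_k}{\tilde y_k^T\tilde y_k}.\tag{1.4}$$

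For exact gradients of a strictly convex quadratic, convergence is due to Raydan [18] and R-linear convergence to Dai and Liao [7]; see [2] for Hilbert spaces. Li and Sun [14] obtained the factor $1-1/\kappa$. Yang and Yuan [20] proved that the worst asymptotic factor of both rules is $(\kappa-1)/(\kappa+1)$, and in [21] they built a Lyapunov function from the two extreme eigencomponents of the gradient. The adaptive methods of [16, 22] cover general convex functions by restricting the BB stepsize, again with exact gradients.

The closest earlier work is that of Hu and Dai [12], who combined (1.2) with the long stepsize. They proved R-linear convergence when the gradient error is at most $\eta\|\tilde g_k\|$ or $\eta\|\tilde g_{k-1}\|$, for some small $\eta$ that depends on the spectrum and on the dimension. Their computations suggested that the inner solves can be as rough as in the inexact Uzawa algorithm. In one experiment the inner solver was limited to ten steps. They left open a realistic bound on the tolerance, as well as the construction of an inexact and preconditioned method of BB type, for which they also mentioned nonlinear operators.

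This paper takes up these problems under the rule (1.3). Apart from a starting term, our stepsize is

$$\alpha_{k+1}=\frac{\sum_{j\le k}\delta^{k-j}s_j^T\tilde y_j}{\sum_{j\le k}\delta^{k-j}\tilde y_j^T\tilde y_j}.\tag{1.5}$$

It forgets old secant pairs at the rate at which the inner solver forgets old errors. It costs the same two inner products as (1.4), and for $\delta=0$ it is the short BB stepsize. Our main result is that $\delta\le1/6$ suffices for every problem (1.1). To our knowledge, no inner accuracy independent of $\kappa$ has been established in the literature for a BB-Uzawa iteration.

Formula (1.5) is the classical least squares estimate with a forgetting factor. Smoothing BB stepsizes against noise and tying them to their previous values are known devices [19, 17]. Our Lyapunov function combines the distance to the solution with the length of the last step, as do those of Malitsky and Mishchenko [15] and of [22].

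Section 2 proves the main result. Section 3 treats a preconditioned iteration for nonlinear and nonsymmetric problems. Section 4 shows that no fixed $\delta>0$ suffices for the formulae (1.4), or for the long counterpart of (1.5). Section 5 discusses what remains open.

## 2. Inexact BB Method with Fading Memory

The only parameter of the following algorithm is the accuracy $\delta$. Any upper bound on the true reduction factor of the inner solver may be used. The inner solver may be nonlinear and may change with $k$.

**Algorithm 2.1** *(Inexact BB with fading memory)*

*Step 1. Choose $u_0$, $p_0$ and $\alpha_0>0$. Compute $u_1$ satisfying (1.3) and $\tilde g_0$ from (1.2). Set $P_{-1}=2\|u_1-u_0\|_A^2$, $Y_{-1}=P_{-1}/\alpha_0$ and $k=0$;*

*Step 2. Set $s_k=-\alpha_k\tilde g_k$ and $p_{k+1}=p_k+s_k$;*

*Step 3. Compute $u_{k+2}$ satisfying (1.3) at index $k+1$, and form $\tilde g_{k+1}$ and $\tilde y_k$;*

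*Step 4. Set $P_k=\delta P_{k-1}+s_k^T\tilde y_k$ and $Y_k=\delta Y_{k-1}+\tilde y_k^T\tilde y_k$. Stop if $P_k=0$;*

*Step 5. Set $\alpha_{k+1}=P_k/Y_k$, increase $k$ by one and return to Step 2.*

The null space of $S$ is the common null space of $B^T$ and $C$. Hence we can fix a solution $(u^*,p^*)$ such that $p_0-p^*$ lies in the range of $S$. Put

$$e_k=p_k-p^*,\qquad H_k=\|s_k\|^2+\delta\alpha_kP_{k-1},\qquad V_k=\|e_{k+1}\|^2+\tfrac12H_k.\tag{2.1}$$

**Theorem 2.2** *Apply Algorithm 2.1 to (1.1) with $0\le\delta\le1/6$ and any starting data. The algorithm is well defined, and it stops only if $(u_{k+2},p_{k+1})$ solves (1.1). As long as it runs,*

$$\alpha_k\ge\tfrac12\min\{\alpha_0,\,1/\lambda_{\max}\},\tag{2.2}$$

$$\|p_{k+1}-p^*\|^2\le V_k\le V_0\prod_{j=1}^k\Big(1-\frac{\min\{1,\lambda_{\min}\alpha_j\}}{200}\Big),\tag{2.3}$$

$$\sum_{j>k}\alpha_j\|u_{j+1}-u^*\|_A^2\le100\,V_k.\tag{2.4}$$

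*Thus the iterates reach the solution or converge to it R-linearly. If $\alpha_0\ge1/\lambda_{\max}$, then $V_k\le(1-\frac1{400\kappa})^kV_0$.*

The last condition requires no spectral information. It holds for $\alpha_0=v^TAv/\|Bv\|^2$ whenever $Bv\ne0$.

We first rewrite the iteration in the energy norm. In this section $Q=A$; another $Q$ will be used in Section 3. For $k\ge0$ define

$$T=\begin{pmatrix}Q^{-1/2}B^T\\ C^{1/2}\end{pmatrix},\qquad z_k=\begin{pmatrix}-Q^{1/2}(u_{k+1}-u^*)\\ C^{1/2}e_k\end{pmatrix},\qquad w_k=Te_k-z_k.\tag{2.5}$$

Define $z_{-1}$ by the same formula with $e_{-1}=e_0$, and put $a_k=Ts_k$ and $b_k=z_{k+1}-z_k$. Since $Bu^*-Cp^*=h$, we have

$$S=T^TT,\quad\tilde g_k=T^Tz_k,\quad\tilde y_k=T^Tb_k,\quad s_k^T\tilde y_k=a_k^Tb_k,\quad P_{-1}=2\|b_{-1}\|^2.\tag{2.6}$$

In particular all $s_k$ and $e_k$ lie in the range of $S$. Finally, let $Z_{-1}=P_{-1}$ and $Z_k=\delta Z_{k-1}+\|b_k\|^2$.

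A single product $s_k^T\tilde y_k$ can have either sign. The next lemma shows that the sum $P_k$ nevertheless controls the true curvature $\|a_k\|^2=s_k^TSs_k$ and the inner error $w_{k+1}$.

**Lemma 2.3** *Under the assumptions of Theorem 2.2, every $P_k$ with $k\ge0$ that the algorithm generates satisfies*

$$\|a_k\|^2\le LP_k,\qquad\|w_{k+1}\|\le\nu\|z_{k+1}\|+\delta\sqrt{LP_k},\qquad P_k\ge\sigma Z_k,\tag{2.7}$$

*with $L=24/19$, $\nu=0$ and $\sigma=1/2$.*

**Proof** Let $c_k=Te_{k+1}-z_k$ for $k\ge-1$. The first block of $c_k$ is $A^{1/2}(u_{k+1}-u(p_{k+1}))$. The first block of $w_{k+1}$ is $A^{1/2}(u_{k+2}-u(p_{k+1}))$, and its second block is zero. Hence (1.3) and the definitions give

$$\|w_{k+1}\|\le\delta\|c_k\|,\quad b_k=c_k-w_{k+1}\quad(k\ge-1),\qquad a_k=c_k-w_k\quad(k\ge0).\tag{2.8}$$

In particular $\|c_{-1}\|^2\le\frac{36}{25}\|b_{-1}\|^2\le P_{-1}$.

Assume that $\|c_{k-1}\|^2\le LP_{k-1}$, as is true for $k=0$. Since $\delta L\le4/19$, it follows that $\delta P_{k-1}\ge\frac{19}4\|w_k\|^2$. Write $x=\|a_k\|$ and $y=\|c_k\|$. By (2.8),

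$$a_k^Tb_k=a_k^Tc_k-a_k^Tw_{k+1}\ge\tfrac12\big(x^2+y^2-\|w_k\|^2\big)-\tfrac16xy.$$

Adding $\delta P_{k-1}$ and using $\|w_k\|\ge|x-y|$, we obtain

$$P_k\ge\tfrac{19}4(x-y)^2+\tfrac56xy.$$

The minimum of the right side over $y$ is $\frac{545}{684}x^2\ge\frac{19}{24}x^2$. By symmetry the right side is also at least $\frac{19}{24}y^2$. This completes the induction and, with (2.8), proves the first two inequalities in (2.7).

For the third, (2.8) and $\sqrt\delta(1+\delta)\le0.48$ give

$$2c_k^Tb_k=\|b_k\|^2+\|c_k\|^2-\|w_{k+1}\|^2\ge\|b_k\|^2+0.96\|c_k\|^2,$$

$$w_k^Tb_k\le\delta(1+\delta)\|c_{k-1}\|\,\|c_k\|\le0.24\big(\delta\|c_{k-1}\|^2+\|c_k\|^2\big).$$

Therefore

$$a_k^Tb_k\ge\tfrac12\|b_k\|^2+0.24\big(\|c_k\|^2-\delta\|c_{k-1}\|^2\big).$$

The inequality $P_k\ge\frac12Z_k+0.24\|c_k\|^2$ holds for $k=-1$, and the last estimate carries it from $k-1$ to $k$. *q.e.d.*

The second lemma uses the inner solver only through (2.7). We allow $\nu>0$ for later use.

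**Lemma 2.4** *Let $\delta,\nu\in[0,1/6]$ and $L=\frac{24}{19}(1-\nu)$. Suppose that $\alpha_k>0$, $P_k>0$ and that (2.7) holds at index $k$. Then $\alpha_{k+1}$ is defined and positive, and*

$$V_k-V_{k+1}\ge\frac{\alpha_{k+1}\|z_{k+1}\|^2+H_k}{100}\ge\frac{\min\{1,\lambda_{\min}\alpha_{k+1}\}}{200}\,V_k.\tag{2.9}$$

**Proof** We store the whole memory in one extra coordinate. Define two vectors in $\Re^{m+1}$,

$$\hat s=\big(s_k,\ \alpha_k\sqrt{\delta Y_{k-1}}\big),\qquad\hat y=\big(\tilde y_k,\ \sqrt{\delta Y_{k-1}}\big).\tag{2.10}$$

Since $\alpha_kY_{k-1}=P_{k-1}$, we have $\|\hat s\|^2=H_k$, $\hat s^T\hat y=P_k$ and $\|\hat y\|^2=Y_k$. Thus $H_k$, $Y_k$ and $\alpha_{k+1}$ are positive. Write

$$H=H_k,\qquad D=\alpha_{k+1}\|z_{k+1}\|^2,\qquad r=\frac{\alpha_{k+1}}{\alpha_k},\qquad\chi=\frac{P_k^2}{HY_k}\in(0,1].$$

Then $\alpha_{k+1}P_k=\chi H$ and $H_{k+1}=\|s_{k+1}\|^2+\delta\chi H$. Consequently

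$$V_k-V_{k+1}=-2e_{k+1}^Ts_{k+1}-\tfrac32\|s_{k+1}\|^2+\tfrac12(1-\delta\chi)H.\tag{2.11}$$

By (2.5)–(2.7),

$$-e_{k+1}^Ts_{k+1}=\alpha_{k+1}(z_{k+1}+w_{k+1})^Tz_{k+1}\ge(1-\nu)D-\delta\sqrt{L\chi DH},\tag{2.12}$$

$$(s_{k+1}^Ts_k)^2=\alpha_{k+1}^2(z_{k+1}^Ta_k)^2\le L\chi DH.\tag{2.13}$$

From $\tilde g_{k+1}=\tilde g_k+\tilde y_k$ we get the identity $(s_{k+1},0)=r\hat s-\alpha_{k+1}\hat y$. The part of this vector orthogonal to $\hat s$ has squared length $\alpha_{k+1}^2Y_k(1-\chi)=\chi(1-\chi)H$. The part along $\hat s$ has squared length $(s_{k+1}^Ts_k)^2/H$. Hence

$$\|s_{k+1}\|^2\le L\chi D+\chi(1-\chi)H.\tag{2.14}$$

Insert (2.12) and (2.14) in (2.11), put $\bar D=(1-\nu)D$ and use $\delta\le1/6$. This gives

$$V_k-V_{k+1}\ge\Big(2-\frac{36}{19}\chi\Big)\bar D-2\sqrt{\frac{2\chi}{57}\bar DH}+\varphi(\chi)H,\qquad\varphi(\chi)=\frac12-\frac{19}{12}\chi+\frac32\chi^2.$$

We claim that the right side is at least $0.012\bar D+0.01H$. The minimum of $\varphi$ is $71/864>0.082$. So both factors of the product in

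$$\psi(\chi)=\Big(1.988-\frac{36}{19}\chi\Big)\big(\varphi(\chi)-0.01\big)-\frac{2\chi}{57}$$

are positive on $[0,1]$, and the claim follows if $\psi\ge0$ there. On $[0,0.8]$ we have $\psi>0.47\cdot0.072-0.029>0$. On $[0.8,1]$,

$$\psi''(\chi)=3\Big(1.988-\frac{36}{19}\chi\Big)-\frac{72}{19}\Big(3\chi-\frac{19}{12}\Big)<1.5-3<0,$$

and $\psi(1)>0.093\cdot0.406-0.036>0$. By concavity $\psi$ is positive on this interval too. Since $0.012\bar D\ge0.01D$, the first inequality in (2.9) follows.

Finally, (2.7) and the Cauchy-Schwarz inequality give

$$\lambda_{\min}\alpha_{k+1}\|e_{k+1}\|^2\le\alpha_{k+1}\|z_{k+1}+w_{k+1}\|^2\le\big((1+\nu)^2+\delta^2L\big)(D+H).\tag{2.15}$$

The coefficient on the right is less than $3/2$. Thus $\min\{1,\lambda_{\min}\alpha_{k+1}\}V_k\le2(D+H)$, which is the second inequality. *q.e.d.*

**Proof of Theorem 2.2** Lemma 2.3 gives $P_k\ge0$. By Lemma 2.4 and induction, the stepsizes are defined and positive until some $P_k$ vanishes.

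Suppose that $P_k=0$. Then (2.7) gives $a_k=b_k=0$. As $s_k$ lies in the range of $S$, we get $s_k=0$, and so $\tilde g_{k+1}=\tilde g_k=0$. Therefore

$$0=e_{k+1}^T\tilde g_{k+1}=(z_{k+1}+w_{k+1})^Tz_{k+1}\ge(1-\nu)\|z_{k+1}\|^2.$$

It follows that $z_{k+1}=w_{k+1}=0$. Hence $u_{k+2}=u^*$ and $Te_{k+1}=0$, which gives $p_{k+1}=p^*$.

Since $\|\tilde y_k\|^2\le\lambda_{\max}\|b_k\|^2$, induction shows that

$$Y_k\le\max\{1/\alpha_0,\lambda_{\max}\}\,Z_k.\tag{2.16}$$

Together with $P_k\ge Z_k/2$ this proves (2.2). Iterating (2.9) gives (2.3). Summing (2.9) and using $\|z_j\|\ge\|u_{j+1}-u^*\|_A$ gives (2.4). The remaining assertions follow from these three estimates. *q.e.d.*

The decisive estimate is (2.14). It does not contain the ratio $r$, so the stepsize may grow by any factor in one iteration. Moreover, (2.3) gives credit for every long step up to the length $1/\lambda_{\min}$.

If one inner sweep contracts the energy norm by $\varrho\in(0,1)$, then $\lceil\log6/\log(1/\varrho)\rceil$ sweeps per outer iteration are enough, whatever $B$ and $C$ are. The bound (2.4) with $k=0$ does not contain $\lambda_{\min}$, so its constant is unaffected when the inf-sup constant degenerates.

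A symmetric positive definite preconditioner $\bar Q$ for $S$ is covered by the change of variables $p\mapsto\bar Q^{1/2}p$. One then takes $s_k=-\alpha_k\bar Q^{-1}\tilde g_k$, uses $\tilde y_k^T\bar Q^{-1}\tilde y_k$ in $Y_k$, and reads $\kappa$ as the condition number of $\bar Q^{-1}S$.

## 3. Preconditioned BB Method for Nonlinear Saddle Point Problems

We now replace the inner solve by a single application of a preconditioner. At the same time we allow the more general problem

$$F(u)+B^Tp=f,\qquad Bu-Cp=h,\tag{3.1}$$

with $C$ as before. We assume that (3.1) has a solution. We also assume that a symmetric positive definite matrix $Q$ and a number $\delta\in[0,1)$ are known such that $G(u)=u-Q^{-1}F(u)$ satisfies

$$\|G(u)-G(v)\|_Q\le\delta\|u-v\|_Q\qquad\text{for all }u,v.\tag{3.2}$$

For $F(u)=Au$, this covers every convergent stationary iteration with a symmetric positive definite preconditioner. It also covers every $F$ that is strongly monotone with constant $\mu$ and Lipschitz continuous with constant $M$ in the metric of some matrix $Q_0$. Indeed, one can take $Q=(M^2/\mu)Q_0$ and $\delta=\sqrt{1-\mu^2/M^2}$. Nonsymmetric matrices with a positive definite symmetric part are a special case.

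**Algorithm 3.1** *(Preconditioned inexact BB)*

*Choose $\omega\in(0,1]$ and run Algorithm 2.1 with the following changes.*

*In Steps 1 and 3, use the update $u_{j+1}=u_j+Q^{-1}\big(f-F(u_j)-B^Tp_j\big)$;*

*In Step 1, set $P_{-1}=2\|u_1-u_0\|_Q^2$ and $Y_{-1}=\omega P_{-1}/\alpha_0$;*

*In Step 5, set $\alpha_{k+1}=\omega P_k/Y_k$.*

In this section $\lambda_{\min}$, $\lambda_{\max}$ and the choice of $p^*$ refer to $S=BQ^{-1}B^T+C\ne0$. We put $H_k=\|s_k\|^2+\delta\alpha_kP_{k-1}/\omega$ and define $V_k$ as in (2.1).

**Theorem 3.2** *Assume (3.2), and let one of the following hold:*

*(i) $\delta\le1/6$, $\omega=1$ and $c=1/200$;*

*(ii) $\delta<1$, $0<\omega\le(1-\delta)^2/18$ and $c=(1-\delta)/65$.*

*Then, for any starting data, Algorithm 3.1 is well defined and stops only at a solution of (3.1). As long as it runs,*

$$\alpha_k\ge(1-\sqrt\delta)\min\{\alpha_0,\,\omega/\lambda_{\max}\},\qquad V_k\le V_0\prod_{j=1}^k\big(1-c\min\{1,\lambda_{\min}\alpha_j\}\big).\tag{3.3}$$

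*If it does not stop, $(u_k,p_k)$ converges to $(u^*,p^*)$ R-linearly.*

**Proof** We keep the notation (2.5), for which (2.6) remains true. We first establish (2.7) with

$$L=\frac2{1+\sqrt{1-\delta}},\qquad\nu=\delta,\qquad\sigma=1-\sqrt\delta.\tag{3.4}$$

Since $u_{k+1}-u^*=G(u_k)-G(u^*)-Q^{-1}B^Te_k$, the blocks of $w_k$ are $Q^{1/2}(G(u_k)-G(u^*))$ and zero. Hence for $k\ge0$,

$$\|w_{k+1}\|\le\delta\|z_k\|\le\delta\|z_{k+1}\|+\delta\|b_k\|,\qquad\|a_k-b_k\|=\|w_{k+1}-w_k\|\le\delta\|b_{k-1}\|.\tag{3.5}$$

Assume that $\|b_{k-1}\|^2\le LP_{k-1}$, as is true for $k=0$. If $x$ is either $\|a_k\|$ or $\|b_k\|$, then (3.5) gives $a_k^Tb_k\ge x^2-\delta x\|b_{k-1}\|$. Therefore

$$P_k\ge\frac\delta L\|b_{k-1}\|^2-\delta x\|b_{k-1}\|+x^2\ge\Big(1-\frac{\delta L}4\Big)x^2=\frac{x^2}L.$$

This completes the induction and proves the first two parts of (2.7). We also have

$$a_k^Tb_k\ge(1-\sqrt\delta)\|b_k\|^2+\tfrac12\sqrt\delta\big(\|b_k\|^2-\delta\|b_{k-1}\|^2\big).$$

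By induction $P_k\ge(1-\sqrt\delta)Z_k+\frac12\sqrt\delta\|b_k\|^2$ for all $k\ge-1$, which proves the third part.

Replace $\alpha_k$ by $\alpha_k/\omega$ in (2.10). Then $\|\hat s\|^2=H_k$, $\hat s^T\hat y=P_k$ and $\|\hat y\|^2=Y_k$ still hold, so $P_k>0$ implies that $\alpha_{k+1}$ is defined and positive. The case $P_k=0$ is treated as in Theorem 2.2. Inequality (2.16) holds with $\omega/\alpha_0$ in place of $1/\alpha_0$, and it gives the bound on $\alpha_k$ in (3.3).

In case (i), the constants in (3.4) can be enlarged to $\nu=1/6$ and $L=20/19$. Lemma 2.4 then applies and gives the result.

In case (ii), take $L=2$ and define $H$, $D$, $r$ and $\chi$ as in Lemma 2.4. Now $\alpha_{k+1}P_k=\omega\chi H$. Hence (2.11) is unchanged, while (2.12), (2.13) and (2.15) hold with $L$ replaced by $2\omega$. We need a substitute for (2.14). Since

$$P_k=s_k^T\tilde y_k+\frac{\alpha_k}\omega\,\delta Y_{k-1}\le\|s_k\|\sqrt{Y_k}+\frac{P_k}r$$

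and $P_k/\sqrt{Y_k}=\sqrt{\chi H}$, we have $r\sqrt{\chi H}\le r\|s_k\|+\sqrt H$. Squaring $\alpha_{k+1}\tilde y_k=rs_k-s_{k+1}$ and using (2.13), we get

$$\begin{aligned}\|s_{k+1}\|^2&=\alpha_{k+1}^2\|\tilde y_k\|^2+2r\,s_{k+1}^Ts_k-r^2\|s_k\|^2\\&\le\omega^2H+2\sqrt{2\omega D}\,\big(r\|s_k\|+\sqrt H\big)-r^2\|s_k\|^2\\&\le\omega^2H+2\omega D+2\sqrt{2\omega DH}.\end{aligned}$$

Insert this and (2.12) in (2.11). Using $\sqrt{2\omega}\le(1-\delta)/3$ and then $\sqrt{DH}\le D+H/4$, we obtain

$$V_k-V_{k+1}\ge(1-\delta)\Big[\frac{11}6D-\frac53\sqrt{DH}+\Big(\frac12-\frac1{216}\Big)H\Big]\ge\frac{1-\delta}{13}(D+H).$$

The coefficient in (2.15) is now at most $4+\frac19$, so $\min\{1,\lambda_{\min}\alpha_{k+1}\}V_k\le5(D+H)$. This proves (3.3).

In both cases $\alpha_{k+1}\|u_{k+2}-u^*\|_Q^2\le D\le V_k/c$, and the stepsizes are bounded below. Hence $u_k$ converges R-linearly as well. *q.e.d.*

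For linear symmetric problems, the corresponding iteration with a constant stepsize is analyzed in [5], where the stepsize must be scaled to the Schur complement. Adaptive primal-dual methods such as [13] avoid such a scaling, but they are designed for convex-concave problems and use other stepsizes.

## 4. Examples of Divergence

Algorithm 2.1 differs from the stepsize rule of [12] in two respects: it has a memory, and it uses the short quotient. We show that neither can be dropped.

In both examples $A=I$, $C=0$, $f=0$ and $h=0$. We prescribe the inner solutions and verify that they satisfy (1.3).

**Theorem 4.1** *Let $0<\delta<1$, $m=n=1$ and $B=1$. There are starting data and inner solutions satisfying (1.3) for which (1.2), with either stepsize in (1.4), has positive stepsizes of period six and satisfies $p_{6i}=(-2)^ip_0\ne0$ for all $i\geq 0$.*

**Proof** Both stepsizes equal $s_k/\tilde y_k$. Since $\tilde g_k=-u_{k+1}$ and $u(p)=-p$, condition (1.3) reads $|\tilde g_k-p_k|\le\delta|\tilde g_{k-1}-p_k|$. Put $M=1+1/\delta$ and $q=(1+\delta)/(2+\delta)$. For small $\varepsilon>0$ and $0\le\xi<\varepsilon$, choose $\tilde g_k$ as in the table. The other two columns follow from $p_0=M$, $\alpha_0=1$, (1.2) and (1.4).

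| $k$ | $p_k$ | $\tilde g_k$ | $\alpha_k$ |
|---|---|---|---|
| 0 | $M$ | $M$ | $1$ |
| 1 | $0$ | $-\delta M$ | $1/(1+\delta)$ |
| 2 | $1$ | $1$ | $1/(2+\delta)$ |
| 3 | $q$ | $(q-\varepsilon)/(1-\varepsilon)$ | $1-\varepsilon$ |
| 4 | $\varepsilon$ | $\tilde g_3(\varepsilon-\xi)/(q-\xi)$ | $(q-\xi)/\tilde g_3$ |
| 5 | $\xi$ | $\xi$ | $(\varepsilon-\xi)/(\tilde g_4-\xi)$ |

The solves are exact for $k=0,2,5$, and (1.3) is an equality for $k=1$. For $k=3,4$ its left side is $O(\varepsilon)$ uniformly in $\xi$, while its right side has a positive limit as $\varepsilon\to0$. Fix $\varepsilon$ so small that both inequalities hold.

As a function of $\xi$, the difference $\tilde g_4-\xi$ is positive at $0$ and negative at $\varepsilon$. Let $\xi^*\in(0,\varepsilon)$ be its first zero. On $[0,\xi^*)$ the stepsize $\alpha_5$ is positive, and $p_6=\xi(1-\alpha_5)$ passes continuously from $0$ to $-\infty$. Choose $\xi$ with $p_6=-2M$ and take $\tilde g_6=p_6$. Then $\alpha_6=1$, and the construction repeats with $p_k$ and $\tilde g_k$ multiplied by $-2$. *q.e.d.*

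In [12] the stepsizes are confined to $[\rho^{-1},\rho]$ with $\rho\ge2/\lambda_{\min}$. This safeguard does not prevent the example. Take $B=\mathrm{diag}(1,\sqrt\mu)$ and keep the second components equal to zero. For small $\mu$, all six stepsizes lie in the interval.

We turn to the long stepsize with an arbitrary fading factor $\theta\in(0,1)$:

$$N_k=\theta N_{k-1}+s_k^Ts_k,\qquad P_k=\theta P_{k-1}+s_k^T\tilde y_k,\qquad\alpha_{k+1}=N_k/P_k.\tag{4.1}$$

Here $P_{-1}$ is as in Algorithm 2.1 and $N_{-1}=\alpha_0P_{-1}$. We need to know how this rule adjusts to a very small eigenvalue $\mu$.

**Lemma 4.2** *Fix $\theta\in(0,1)$, $\eta\in(0,1/4]$, $\xi>0$ and a compact set $\mathcal K\subset(0,\infty)^2$. For $(\alpha,N)\in\mathcal K$ and $\mu>0$, let $\zeta_0=\xi$, $N_{-1}=N$, $P_{-1}=N/\alpha$ and*

$$\begin{gathered}t_k=\mu N_{k-1}/P_{k-1},\qquad\Delta_k=t_k\zeta_k,\qquad\zeta_{k+1}=\zeta_k-\Delta_k,\\ N_k=\theta N_{k-1}+\mu\Delta_k^2,\qquad P_k=\theta P_{k-1}+\mu^2\Delta_k^2.\end{gathered}\tag{4.2}$$

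*The following holds for all sufficiently small $\mu$, uniformly on $\mathcal K$. The sequence $t_k$ increases in $(0,1)$, there is a first index $\ell$ with $t_\ell\ge1-\eta$, and*

$$\zeta_\ell\ge\eta\xi/2,\qquad N_\ell=O(\mu).$$

**Proof** For small $\mu$, the number $\Gamma=N(1/\alpha-\mu)$ lies between two positive constants. Since $P_{k-1}-\mu N_{k-1}=\theta^k\Gamma$, we have $0<t_k<1$ and

$$\frac{t_k}{1-t_k}=\frac\mu\Gamma\Big(N+\mu\sum_{i<k}\theta^{-i-1}\Delta_i^2\Big).\tag{4.3}$$

So $t_k$ increases and $\zeta_k$ decreases to zero.

Let $K$ be the largest integer with $\theta^{-K}\le\mu^{-5/2}$. We claim that $t_k\le2\mu N/\Gamma$ for $k\le K$. If this holds for all indices below $k$, the second term in the bracket of (4.3) is $O(\mu^3\theta^{-K})=O(\mu^{1/2})$. It is then at most $N$, which proves the claim by induction. Since $K\mu\to0$, it follows that $\zeta_K\ge3\xi/4$ and $t_K<1-\eta$ for small $\mu$.

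Let $k^*>K$ be the first index with $\zeta_{k^*}<\xi/2$. By the Cauchy-Schwarz inequality,

$$\frac{\xi^2}{16}\le\Big(\sum_{i=K}^{k^*-1}\Delta_i\Big)^2\le\frac{\theta^{K+1}}{1-\theta}\sum_{i<k^*}\theta^{-i-1}\Delta_i^2.$$

As $\theta^{K+1}<\mu^{5/2}$, the right side of (4.3) at $k=k^*$ is at least a positive constant times $\mu^{-1/2}$. Hence $\ell$ exists and $K<\ell\le k^*$. Therefore $\zeta_\ell=(1-t_{\ell-1})\zeta_{\ell-1}\ge\eta\xi/2$. Finally, $\sum_i\Delta_i\le\xi$ gives $N_\ell\le\mu^{5/2}N+\mu\xi^2$. *q.e.d.*

**Theorem 4.3** *For every $\delta\in(0,1)$ and $\theta\in(0,1)$ there are a positive definite diagonal matrix $B$, starting data and inner solutions satisfying (1.3), such that the iteration (1.2), (4.1) has positive stepsizes and $\{p_k\}$ is unbounded.*

The example uses $J$ widely separated eigenvalues, whose error components are removed one after another. Each removal allows the inner solver to add a small amount to one further component. These amounts add up to a multiple of $J$, although the removed error has length only $\sqrt J$. The same gap between $J$ and $\sqrt J$ underlies the lower bounds for the length of gradient paths in [9].

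**Proof** *Coordinates.* Put $\eta=\delta/4$ and $\gamma=\eta^2/2$, and fix an integer $J\ge4/\gamma^4$. Let $B=\Lambda^{1/2}$, where $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_{J+1})$ and $\mu_1=1$. The other eigenvalues will be chosen in succession, always with $0<\mu_{j+1}\le\eta\mu_j/4$.

Write $x_k=\Lambda^{-1/2}p_k$, $z_k=-u_{k+1}$ and $d_k=x_{k+1}-x_k$. Then $s_k^T\tilde y_k=d_k^T\Lambda(z_{k+1}-z_k)$, and the iteration becomes

$$d_k=-\alpha_kz_k,\qquad N_k=\theta N_{k-1}+d_k^T\Lambda d_k,\qquad\frac1{\alpha_{k+1}}=\frac1{\alpha_k}+\frac{d_k^T\Lambda z_{k+1}}{N_k}.\tag{4.4}$$

Condition (1.3) becomes

$$\|\Lambda x_k-z_k\|\le\delta\|\Lambda x_k-z_{k-1}\|.\tag{4.5}$$

Let $v_1,\dots,v_{J+1}$ be the coordinate vectors, and define

$$x^{(j)}=\sum_{i=j}^Jv_i+(j-1)\gamma v_{J+1}\quad(1\le j\le J+1),\qquad x^{(J+2)}=2x^{(1)}.$$

Let $\xi_j$ be the $j$-th coordinate of $x^{(j)}$, so that $\xi_j=1$ for $j\le J$ and $\xi_{J+1}=J\gamma$. Then $x^{(j+1)}=x^{(j)}-\xi_jv_j+q_j$, where $q_j=\gamma v_{J+1}$ for $j\le J$ and $q_{J+1}=2x^{(1)}$. In all cases $q_j\perp v_j$ and, by the choice of $J$, $\|q_j\|\le\gamma\xi_j$.

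*The stages.* A cycle consists of $J+1$ stages, and stage $j$ leads from $x^{(j)}$ to $x^{(j+1)}$. We call the pair $(\alpha_k,N_{k-1})$ at the first step of a stage its entry data. Assume that the entry data of stage 1 lie in $\mathcal K_1=[1-\eta,1+\eta]\times[1,2]$.

In stage $j$, let $\zeta_k$ be the $j$-th coordinate of $x_k$, and put $t_k=\mu_j\alpha_k$ and $\Delta_k=t_k\zeta_k$. We make *regular steps*, $z_k=\mu_j\zeta_kv_j$, up to and including the first index $\ell$ with $|1-t_\ell|\le\eta$. In stage 1 there is exactly one regular step. In the later stages, $t_k$, $\zeta_k$ and $N_k$ follow (4.2) with $\mu=\mu_j$ up to the index $\ell$. We will choose $\mu_j$ so that Lemma 4.2 applies. Then in every stage

$$\zeta_\ell\ge\eta\xi_j/2,\qquad\Delta_\ell\ge\tfrac34\zeta_\ell,\qquad|\zeta_{\ell+1}|\le\eta\zeta_\ell.\tag{4.6}$$

The stage ends with one *closing step*,

$$z_{\ell+1}=\frac{\mu_j}t\big(\zeta_{\ell+1}v_j-q_j\big),\qquad t=t_\ell+\frac{\mu_j\Delta_\ell^2}{N_\ell}(1-t_\ell).$$

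The number $t$ lies between $t_\ell$ and $1$. Since $\zeta_{\ell+1}=\Delta_\ell(1-t_\ell)/t_\ell$, formula (4.4) gives

$$\frac1{t_{\ell+1}}=\frac1{t_\ell}-\frac{t-t_\ell}{t_\ell\,t}=\frac1t.$$

Thus $d_{\ell+1}=q_j-\zeta_{\ell+1}v_j$, and $x_{\ell+2}=x^{(j+1)}$ as required.

*The entry data.* Let $j\le J$. Suppose that $\mu_1,\dots,\mu_j$ are fixed and that the entry data $(\alpha,N)$ of stage $j$ lie in a compact set $\mathcal K_j\subset(0,\infty)^2$. By (4.4) and (4.6),

$$\theta\mu_j(3\eta/8)^2\le N_{\ell+1}\le N+2,\qquad\frac1{\alpha_{\ell+2}}=\frac{\mu_j}t+\frac{d_{\ell+1}^T\Lambda z_{\ell+2}}{N_{\ell+1}}.$$

The upper bound on $N_{\ell+1}$ holds because $\sum\|d_k\|^2\le2$ over the stage. The last numerator is $0$ if $j<J$, and it is $J\gamma^2\mu_{J+1}^2\in[0,J\gamma^2]$ if $j=J$. Hence the entry data of stage $j+1$ lie in a compact set $\mathcal K_{j+1}\subset(0,\infty)^2$ that does not depend on $\mu_{j+1},\dots,\mu_{J+1}$. We require $\mu_{j+1}$ to be so small that Lemma 4.2 applies to $\mathcal K_{j+1}$ and $\xi_{j+1}$.

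*Verification of (4.5).* Throughout stage $j$ we have $\Lambda x_k=\mu_j\zeta_kv_j+R_j$, where $R_j=\Lambda(x^{(j)}-\xi_jv_j)$. Here $\|R_j\|\le2J\mu_{j+1}$ for $j\le J$, and $R_{J+1}=0$.

At a regular step the left side of (4.5) equals $\|R_j\|$. The norm on the right has a positive lower bound that depends only on the choices made up to $\mu_j$:

- At the first step of stage 1, the first coordinate of $\Lambda x_k-z_{k-1}$ is at least $1$. This is so both when $z_{k-1}=0$ and when step $k-1$ closes a preceding cycle.
- At the first step of stage $j\ge2$, the last coordinate is at least $\frac45\gamma\mu_{j-1}$.
- At any other regular step, the $j$-th coordinate has modulus $\mu_j\Delta_{k-1}\ge\mu_j^2\alpha\,\eta\xi_j/2$, where $\alpha$ is the entry stepsize.

At the closing step, (4.6) gives $\|q_j\|\le\gamma\xi_j\le\eta\zeta_\ell$. Hence the left side of (4.5) is at most

$$\|R_j\|+\frac{\mu_j}t\big(|1-t|\,|\zeta_{\ell+1}|+\|q_j\|\big)\le\|R_j\|+\tfrac43(\eta^2+\eta)\mu_j\zeta_\ell\le\|R_j\|+\tfrac5{12}\delta\mu_j\zeta_\ell.$$

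The right side is at least $\delta\mu_j\Delta_\ell\ge\frac34\delta\mu_j\zeta_\ell$. So (4.5) holds at this step if $\|R_j\|\le\delta\mu_j\eta\xi_j/6$.

Consequently (4.5) holds in all of stage $j\le J$ once $\mu_{j+1}$ is small enough. It holds in stage $J+1$ because $R_{J+1}=0$.

*Closing the cycle.* Let $\bar\mu=\mu_1+\dots+\mu_J$, so that $1<\bar\mu\le1+\eta/2$. After stage $J+1$ we are at $2x^{(1)}$, and the next regular step has $z_{\ell+2}=2v_1$. By Lemma 4.2 and (4.4),

$$N_{\ell+1}=4\bar\mu+O(\mu_{J+1}),\qquad\frac1{\alpha_{\ell+2}}=\frac{\mu_{J+1}}t+\frac4{N_{\ell+1}}.$$

As $\mu_{J+1}\to0$, the pair $(\alpha_{\ell+2},N_{\ell+1}/4)$ tends uniformly to $(\bar\mu,\bar\mu)$, an interior point of $\mathcal K_1$. Choose $\mu_{J+1}$ so small that the pair lies in $\mathcal K_1$. Relations (4.4) and (4.5) are unchanged when $x$, $z$ and $d$ are halved and $N$ is divided by four. Hence the cycle can be repeated indefinitely with the same matrix $B$.

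Start from $x_0=x^{(1)}$, $u_0=0$ and $\alpha_0=1$. Then $u_1=-v_1$ and $N_{-1}=2$, so the first entry data lie in $\mathcal K_1$. After $i$ cycles the iterate is $2^ip_0$. *q.e.d.*

These theorems do not contradict [12], where the inner stopping rule is different and its tolerance depends on the problem.

## 5. Conclusions and Discussions

The two BB stepsizes have the same worst asymptotic rate on quadratics when the gradients are exact [20]. Under warm-started inner solves they behave differently. The short stepsize with fading memory converges on every solvable problem (1.1) at the inner accuracy $1/6$. For the short stepsize without memory, and for the long stepsize with any fading factor in $[0,1)$, no positive accuracy works for all problems. The convergence proof also covers one preconditioner application per iteration for strongly monotone Lipschitz problems, with damping when the contraction factor exceeds $1/6$.

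These results have limits. They concern the rules (1.3) and (3.2), and they do not estimate the tolerance in the residual rule of [12]. The examples of Section 4 use specially chosen inner errors, so they do not show that a particular solver, such as multigrid, fails with (1.4). We do not claim that $1/6$ or the rate constants are sharp. It would be interesting to know whether Algorithm 2.1 tolerates every $\delta<1/3$, as the inexact Uzawa algorithm does.

The order $\kappa$ of the iteration bound cannot be improved for Algorithm 2.1. Take exact solves, $S=\mathrm{diag}(\lambda_{\min},\lambda_{\max})$, $\tilde g_0=(\lambda_{\min}^{-1/2},\lambda_{\max}^{-1/2})^T$ and $\alpha_0=2/(\lambda_{\min}+\lambda_{\max})$. Then every stepsize equals $\alpha_0$, and the error contracts by exactly $(\kappa-1)/(\kappa+1)$. Any gain over the Uzawa algorithm must therefore come from long steps on typical trajectories, whose effect is recorded in (2.3). We have made no numerical experiments, and how often such steps occur remains open.
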